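# How Impatience and Information Age Set the Price of Anarchy in Repeated Routing Games from a Cold Start

Claude

*Autonomous unpublished manuscript*

**Abstract.** A navigation platform learns road conditions only from its users, but a long-lived user can also learn them alone. We ask how much inefficiency survives this option, and how much of it a platform can remove. We study the non-atomic repeated routing game of Li and Duan, with one deterministic path and $N$ independent, identically distributed two-state Markov paths, started from the stationary prior. The answers depend on $N$ and on the ratio $\theta$ of the users' discount rate to the paths' switching rate. We first prove that no informational mechanism has an infinite price of anarchy (PoA) at finite $\theta$. For fixed $\theta$ and $N\to\infty$, every equilibrium of every mechanism costs at most $(1+o(1))(1+\theta)N/\ln N$ times the social optimum. Next, we prove that in the worst case this bound is attained even by the best equilibrium, if observations reach everyone within a fixed number of slots. Finally, we design a decoy embargo mechanism that removes the growth in $N$ although all traffic flows are public. For $N\ge2$, with obedience required up to an arbitrarily small slack, it attains the optimal ratio, which we find in closed form and which lies between $1+\theta$ and $4/3+\theta$.

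## I. Introduction

Crowdsourced navigation depends on someone driving a road whose condition is unknown. Li and Duan [1] model this human-in-the-loop learning (HILL) as a repeated routing game with non-myopic users who remember their own trips and observe past flows. They report an infinite PoA both when the platform shares its information and when it hides it. They then propose a recommendation mechanism, UPR, under the assumption that the initial beliefs already make every stochastic path worth trying. Related models treat myopic users [2], or non-myopic players who may misreport what they see [3].

In [1], foresight mainly lets users decode the platform's messages. It also lets them ignore the platform and search for a good path by themselves. A PoA that is maximized over the discount factor does not show what this option is worth. This leads to two questions.

- The first is *how bad an equilibrium can be when each user is free to learn alone*. A lone user sees one path per slot and pays for every failed attempt, whereas the social planner monitors all paths at negligible cost.
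- The second is *how a platform that knows nothing yet can reward its first explorers*. It has only information to offer, and the explorers' own traffic gives that information away.

The closest work on the second question is by Meigs, Parise, Ozdaglar and Acemoglu [4]. With one risky road and finitely many forward-looking drivers, they reward an experimenter by limiting how many others use the road. They do not determine a worst-case ratio. Several ideas that we use are established:

- Free riding can destroy the incentive to acquire information [5], [6], and restricted disclosure can restore it [7], [8].
- A little exploration can be hidden among sincere recommendations [9], [10].
- Staying on a two-state arm until it turns bad is a standard restless bandit policy [11], [12]. Those papers compare policies that have the same feedback, while we compare a lone user with a fully informed planner.

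Our main contributions are as follows. All concern the model of Section II, with a stationary prior.

- *A finite bound for every mechanism.* Theorem 1 bounds the PoA in terms of an explicit quantity $\Psi(N,\theta)$, which is asymptotic to $(1+\theta)N/\ln N$ for fixed $\theta$.
- *Tightness under bounded information age.* Theorem 2 shows that the bound is tight, up to a constant factor for all $N$ and up to $1+o(1)$ as $N\to\infty$. This holds for the best equilibrium in which observations become public within any fixed delay. The class includes information sharing and the age-two model that [1] uses for hiding and UPR.
- *The exact optimum over all mechanisms.* For $N\ge2$, Theorem 3 determines the best ratio attainable by $\varepsilon$-equilibria as $\varepsilon\to0$. It is at most $4/3+\theta$, whatever the number of paths.

Section II gives the model, and Section III formulates the benchmarks. Section IV analyzes arbitrary mechanisms and those with bounded information age. Section V presents the optimal mechanism, and Section VI concludes. Proofs are in the Appendix.

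## II. System Model

### A. Repeated Routing Game Model

In each slot $t=0,1,\dots$, the same unit mass of users chooses among parallel paths $0,1,\dots,N$. A user on path $i$ pays its internal cost plus its flow $f_i(t)$.

Path 0 has internal cost $c_0\ge0$. Each other path is *good*, with cost $c_L\ge 0$, or *bad*, with cost $c_H>c_L$. These stochastic paths follow independent Markov chains with transition probabilities $a=q_{LH}$ and $b=q_{HL}$ in $(0,1/2)$. Their state vector is $s(t)$.

We assume a *cold start*: $s(0)$ has the stationary law, and nobody has observed it. We put no other restriction on the costs.

For a discount factor $\rho\in(0,1)$, write
$$\langle X\rangle=(1-\rho)\sum_{t\ge0}\rho^t\,\mathbb E X_t .$$
Each user minimizes this average of his own costs. The *frequency* of an event is the average of its indicator. Table I lists the notation.

**Table I. Key notation**

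| Notation | Meaning |
|---|---|
| $\lambda=a+b$, $\ r=(1-\rho)/\rho$ | Switching rate and discount rate |
| $\theta=r/\lambda$, $\ M=1+\theta$ | Impatience |
| $p=b/\lambda$, $\ z=(1-p)^N$ | Probability that a given path is good, and that none is |
| $\Delta=c_H-c_L$ | Cost gap |
| $g=c_L+a\Delta$, $\ h=c_L+(1-b)\Delta$ | Expected internal cost one slot after a good state, and after a bad state |
| $m=c_L+(1-p)\Delta$ | Stationary expected internal cost, with $g\le m\le h$ |
| $\kappa=c_0+1$ | Cost when everyone takes path 0 |
| $\bar c=\min\{c_0,h\}$, $\ \nu=N/(N+1)$ | Abbreviations |

### B. Informational Mechanisms and Equilibria

**Definition 1 (Informational mechanism).** The platform holds a random seed $\xi$ that is independent of the states. It learns $s_i(t)$ at the end of slot $t$ exactly when $f_i(t)>0$. In each slot it sends every user a private message. The message may depend on $\xi$, on what the platform has learned, on that user's past routes and messages, and on a coin tossed independently for him.

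A user observes his messages, all past flows, and the state of the path he drives. As usual for a continuum, $f_i(t)$ is the probability that a randomly sampled user takes path $i$, given $\xi$ and $s(0),\dots,s(t-1)$. A single deviator changes neither the flows nor what the platform learns. The social cost $C$ is the sampled user's average cost.

**Definition 2 ($\varepsilon$-equilibrium).** A strategy profile is an $\varepsilon$-equilibrium if, in every slot and almost surely, no user can lower his average cost from that slot onward by more than $\varepsilon$. This is evaluated conditionally on all he knows, including the route his strategy has just drawn.

The conditioning, in the spirit of [13], means that even a tiny group of explorers must be willing to explore. The case $\varepsilon=0$ is exact equilibrium.

**Definition 3 (Information age).** A mechanism and profile have *age at most $D$* if in every slot $t\ge D$, every user, whatever routes he has taken, can determine the slot-$(t-D)$ states of all paths that carried positive flow in slot $t-D$.

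Information sharing has age 1. For hiding and UPR, the model in [1, Eq. (5)] has users decode the flows, so that the age is at most 2.

## III. Problem Formulations and Social Optimum

For a vector $v\ge0$ of expected internal costs, define
$$\mathrm{OPT}(v)=\min_f\sum_{i=0}^N f_i(v_i+f_i),$$
where $f$ ranges over unit flows. The Wardrop flow is $f_i=(W(v)-v_i)_+$, and its cost is
$$W(v)=\min_{\emptyset\ne B\subseteq\{0,\dots,N\}}\frac{1+\sum_{i\in B}v_i}{|B|}.$$
Both functions are nondecreasing and concave.

Let $e(0)=(c_0,m,\dots,m)$. For $t\ge1$, let $e_0(t)=c_0$, and let $e_i(t)$ be $g$ or $h$ according to whether path $i$ was good or bad in slot $t-1$. No routing can use more than the past states. As observed in [1], a planner learns all of them by sending a vanishing flow on each path. The optimal social cost, as an infimum, is therefore
$$C^*=(1-\rho)\,\mathrm{OPT}(e(0))+\rho\,\mathbb E\,\mathrm{OPT}(e(1)).\tag{1}$$

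**Lemma 1.** *Let $I=(1-z)\min\{g,c_0\}+z\bar c$. Then $C^*$ is at least each of*
$$I,\qquad \frac1{N+1},\qquad \min\Big\{\frac h2,\frac1{4(Np+1)}\Big\},\qquad (1-\sqrt{C^*})\,g .$$

The proof is in Appendix A.

Two quantities describe our results. Let $\Psi=\Psi(N,\theta)$ be the unique root above $M$ of
$$\Psi\,(1-M/\Psi)^N=1,\tag{2}$$
and let
$$\Gamma=\max\left\{M,\ \frac{1}{1-\nu\,\big(1-\frac1{2M}\big)^2}\right\}.\tag{3}$$
Bernoulli's inequality gives $\Psi\le NM+1$. For fixed $\theta$ and $N\to\infty$, (2) gives $\Psi\ln\Psi\sim NM$, so $\Psi\sim(1+\theta)N/\ln N$. In contrast,
$$M\le\Gamma\le \frac{4M^2}{4M-1}\le M+\frac13 .$$

**Lemma 2.** *For every $v\ge0$, we have $W(Mv)\le\Gamma\cdot\mathrm{OPT}(v)$.*

The proof is in Appendix B. The limit $4M^2/(4M-1)$ is the known affine PoA for users who underweight congestion by a factor $M$ [14]. Lemma 2 is a version for $N+1$ paths of equal slope.

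Call a cost *attainable* in an instance if it is a limit of social costs of $\varepsilon$-equilibria as $\varepsilon\to0$, where the mechanism may vary. Taking suprema over instances with given $N$ and $\theta$, we define three ratios to $C^*$:

- $\mathrm{PoA}^{\rm all}$ uses the largest attainable cost.
- $\mathrm{PoA}^{D}$ uses the smallest cost attainable with age at most $D$.
- $\mathrm{PoA}^{\rm opt}$ uses the smallest attainable cost.

Instances with no such cost are omitted. The last two ratios let the platform recommend an equilibrium, as is standard in information design.

## IV. PoA Analysis of Arbitrary and Bounded-Age Mechanisms

### A. PoA Analysis of Arbitrary Mechanisms

The following policy is available under every mechanism.

**Definition 4 (Scout).** In slot 0, a scout takes a uniformly random stochastic path. Whenever he finds his path good, he takes it again in the next slot. In every other slot he *probes* a uniformly random stochastic path with probability $\mu$, and otherwise takes path 0. We set $\mu=\min\{1,a/z\}$ if $c_0\le h$, and $\mu=1$ if $c_0>h$.

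**Lemma 3.** *Let $K\sim\mathrm{Bin}(N,p)$, and put*
$$U=\mathbb E\frac{N}{\max\{K-1,1\}},\qquad R=2+MU .$$
*Then $U\le \frac1p\big(1+\frac8{Np}\big)$. The scout's average internal cost $S$ satisfies*
$$S\le c_L+R\,\big(a\Delta+z(\bar c-c_L)_+\big).\tag{4}$$
*Two scouts with independent coins share a path with frequency $Q\le zR+5U/N$.*

The proof is in Appendix C. Even the planner pays $\Delta$ when a path turns bad under his users. The scout pays it about $1/p$ times, until he finds another good path. He therefore loses a factor of about $M/p$, while staying on one path loses at most $1/z$. Equation (2) identifies where these two factors meet.

**Theorem 1.** *There is an absolute constant $c$ such that, for all $N\ge1$ and $\theta>0$, every $\varepsilon$-equilibrium of every mechanism from a cold start satisfies*
$$C\le\Big(1+\frac{c}{\ln(N+1)}\Big)\Psi\,C^*+2\varepsilon .$$

The proof is in Appendix D.

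**Remark 1.** Remarks 1 and 2 of [1] place the infinite PoA in the regime $1-\rho\ll1-q_{HH}$, where $\theta\to0$. From a cold start, Theorem 1 shows that the PoA is bounded there. The argument in [1] supposes that nobody returns to a path found bad, and it does not test this against a user who searches alone.

**Remark 2.** Step 1 of the proof uses only the fact that congestion is at most 1. It gives $C\le O(\Psi)C^*+1\le O(\Psi+N)C^*$ even if the flows react to a single user. This weaker bound also covers all Nash equilibria of a finite population.

### B. PoA Analysis under Bounded Information Age

**Theorem 2.** *Fix $N,D\ge1$, $\theta>0$ and $p\in(0,1)$. There is a sequence of cold-start instances with the following properties.*

1. *Under every mechanism, it is an exact equilibrium for all users to take path 0 forever.*
2. *Every $\varepsilon$-equilibrium with $\varepsilon<1$ and age at most $D$ has this outcome.*
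3. *The ratio of its cost to $C^*$ has lower limit at least $1/\big(p/M+(1-p)^N\big)$.*

*Consequently $\mathrm{PoA}^{\rm all}\ge\mathrm{PoA}^D\ge\Psi/2$. As $N\to\infty$, both equal $(1+o(1))\Psi$, uniformly in $\theta$ and $D$.*

The proof is in Appendix E. In these instances, searching alone just fails to pay. The paths also change so slowly that a head start of $D$ slots is worth almost nothing, so the first explorer would rather wait for someone else's report.

Part 1 shows that no mechanism can eliminate the bad equilibrium. We now ask how good an alternative the platform can offer.

## V. Design and Analysis of the Decoy Embargo Mechanism

We begin with a limit that applies at any information age.

**Proposition 1.** *For $N\ge1$ and $\theta>0$, there are cold-start instances with $\kappa/C^*$ arbitrarily close to $\Gamma$ and the following property. Under every mechanism, for all sufficiently small $\varepsilon$, the only $\varepsilon$-equilibrium outcome is that everyone takes path 0 forever.*

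The proof is in Appendix F.

To meet this limit, the platform gives explorers exclusive information for a random time. Their traffic would reveal the good path, so the platform sends *decoys* that equalize the flows on all stochastic paths. A decoy complies because his message almost always means that the embargo has ended.

**Definition 5 (Decoy embargo).** Assume $g<\kappa$. The platform draws a bounded release slot $\tau$, independent of the states, and fixes a small $\eta>0$. Slots before $\tau$ are *closed*, and the others are *open*. A *member* is anyone who has driven a stochastic path in an earlier slot.

*Step 1: Closed slots.* In slot 0, a random mass $\eta$ is sent to each stochastic path, and the rest to path 0. In a closed slot $t\ge1$:

- Members are told "closed" and $s(t-1)$. They are sent to the lowest-index path that was good, or to path 0 if none was.
- Decoys are drawn uniformly from the non-members, to bring the flow on every stochastic path to exactly $\eta_t=\eta(N+1)^t$. A decoy for path $i$ receives the message (open, all good, $i$).
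- All other users are told "closed" and sent to path 0.

*Step 2: Open slots.* In an open slot $t\ge1$, each user receives a message (open, $x$, $i$). With probability $1-\eta$, the report $x$ is $s(t-1)$. Otherwise it is uniform among the state vectors that agree with what he saw in slot $t-1$. The path $i$ is drawn from the Wardrop flow for the expected costs implied by $x$. If $\tau=0$, slot 0 uses the Wardrop flow for $e(0)$.

If $m<\kappa$, exploration needs no reward and we take $\tau=0$. If $g<\kappa\le m$, define
$$F=r(m-\kappa),\qquad \omega=\min\Big\{1,\frac{F}{(1-z)(\kappa-g)}\Big\}.\tag{5}$$
Here $F$ is the cost of exploring once, spread over all later slots. The denominator is a member's expected saving in a closed slot.

When $\omega<1$, choose $\beta\in(0,1]$ with
$$r\sum_{t\ge1}\rho^t(1-\beta)^t=\omega.\tag{6}$$
Let $\tau$ be a geometric variable on $\{1,2,\dots\}$ with parameter $\beta$, truncated at a large $T$. Up to the truncation, membership then just breaks even. This attracts the first explorers without tempting anyone else.

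**Theorem 3.** *Let $N\ge2$ and $\theta>0$. In every cold-start instance and for every $\varepsilon>0$, there is an $\varepsilon$-equilibrium with $C\le\Gamma C^*+\varepsilon$. It is either obedience to a decoy embargo or the profile in which everyone takes path 0. Hence*
$$\mathrm{PoA}^{\rm opt}=\max\left\{1+\theta,\ \left[1-\frac{N}{N+1}\Big(\frac{1+2\theta}{2+2\theta}\Big)^2\right]^{-1}\right\}.$$

The proof is in Appendix G. Table II evaluates the two closed forms.

**Table II. Lower bound on $\mathrm{PoA}^D$ (Theorem 2, best $p$) versus $\mathrm{PoA}^{\rm opt}$**

| | $N=2$ | $N=10$ | $N=100$ |
|---|---|---|---|
| $\theta\to0$ | 1.33 vs. 1.20 | 3.30 vs. 1.29 | 18.2 vs. 1.33 |
| $\theta=1$ | 2.29 vs. 2.00 | 5.64 vs. 2.05 | 32.5 vs. 2.26 |

## VI. Conclusions

From a cold start, the users' ability to learn alone keeps the PoA finite under every mechanism. For fixed $\theta$ and large $N$, a platform whose observations become public within a fixed delay does no better in the worst case than this guarantee of about $(1+\theta)N/\ln N$. For $N\ge2$, an embargo protected by decoys reaches the optimal ratio, which is at most $4/3+\theta$.

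Theorem 3 uses an arbitrarily small incentive slack, and we have not shown that the slack can be set to zero. The exact optimum for $N=1$ also remains open. There the whole population may drive the same path, which leaves the platform with no private information.

## Appendix

### A. Proof of Lemma 1

Since $\mathbb E e(1)=e(0)$, concavity and (1) give $C^*\ge\mathbb E\,\mathrm{OPT}(e(1))$. Let $f$ be optimal for $e(1)$.

The expected internal cost of $f$ is at least $\mathbb E\min_ie_i(1)=I$, and $\sum_i f_i^2\ge1/(N+1)$. These are the first two bounds.

Let $y$ be the flow on path 0 and on the $K$ previously good paths. By Cauchy–Schwarz,
$$C^*\ge\mathbb E\frac{y^2}{K+1}\ge\frac{(\mathbb Ey)^2}{Np+1}.$$
Also $C^*\ge(1-\mathbb Ey)h$. Comparing $\mathbb Ey$ with $1/2$ gives the third bound.

Finally, $\mathbb Ef_0\le\sqrt{C^*}$ and $C^*\ge(1-\mathbb Ef_0)g$, which gives the fourth. ∎

### B. Proof of Lemma 2

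Put $w=W(Mv)$, $y_i=(w-Mv_i)_+$ and $A=(1-\frac1{2M})^2$. Then $\sum_i y_i=1$, $\sum_i y_i^2\le\min\{w,1\}$ and $v_i\ge(w-y_i)/M$. For every unit flow $f$,
$$
\begin{aligned}
\sum_i f_i(v_i+f_i)&\ge\frac wM+\sum_i\Big(f_i-\frac{y_i}{2M}\Big)^2-\frac{\sum_i y_i^2}{4M^2}\\
&\ge\frac wM+\frac A{N+1}-\frac{\min\{w,1\}}{4M^2}.
\end{aligned}
$$
Note that $1/M-1/(4M^2)=1-A$. If $w\le1$, the last expression is at least $w(1-\nu A)$. If $w\ge1$, it equals $(w-1)/M+(1-\nu A)$. Both are at least $w/\Gamma$. ∎

### C. Proof of Lemma 3

For integers $j\ge0$,
$$\frac1{\max\{j-1,1\}}\le\frac1{j+1}+\frac8{(j+1)(j+2)}.$$
The binomial law gives $\mathbb E\frac1{K+1}\le\frac1{Np}$ and $\mathbb E\frac1{(K+1)(K+2)}\le\frac1{(Np)^2}$. This proves the bound on $U$.

*A potential function.* Let $K_t$ be the number of good paths in slot $t$. Let $Z_t$ indicate that the scout is not on a good stochastic path.

A *setback* is a slot with $Z_t=1$ in which $t=0$ or $Z_{t-1}=0$. A probe is *useful* if $K_t\ge1$. Let $J_t$ indicate a setback or a failed useful probe. Put
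$$u(j)=\frac N{\max\{j,1\}},\qquad \Phi_t=Z_t\,(u(K_t)-1)\ge0 .$$

For $t\ge1$, write $\mathbb E'$ for expectation given everything before slot $t$, and let $w=\mathbb E'u(K_t-1)$. Suppose path $i$ was good in slot $t-1$. The number of other good paths in slot $t$ is independent of its transition and is at least $K_t-1$. Hence
$$\mathbb E'\big[u(K_t)\,\mathbf 1\{i\text{ turns bad}\}\big]\le aw.\tag{7}$$

We claim that
$$\mathbb E'[J_t+\Phi_t]-\Phi_{t-1}\le aw.\tag{8}$$
If $Z_{t-1}=0$, this is (7) for the scout's own path.

Suppose $Z_{t-1}=1$. Given $K_t=j\ge1$, the mean of $J_t+\Phi_t$ is
$$\mu\Big(1-\frac jN\Big)+\Big(1-\frac{\mu j}N\Big)\Big(\frac Nj-1\Big)=u(j)-1 .$$
It is also $u(j)-1$ when $j=0$. So the left side of (8) equals $\mathbb E'u(K_t)-u(K_{t-1})$, which is nonpositive if $K_{t-1}=0$. Otherwise,
$$u(K_t)-u(K_{t-1})\le u(K_t)\cdot\frac{\#\{\text{good paths that turn bad}\}}{K_{t-1}},$$
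and averaging (7) over the good paths proves (8).

By stationarity, $\mathbb Ew=U$. The argument for (7) also gives $\mathbb E[J_0+\Phi_0]\le(1-p)U$. Summing (8) with discount weights, and using $(1-\rho)(1-p)=\rho a\theta$, we obtain
$$\langle J\rangle\le\big((1-\rho)(1-p)+\rho a\big)U\le aMU .$$
Each successful probe follows a distinct earlier setback. So useful probes also have frequency at most $aMU$.

*Internal cost.* The scout drives a bad path with frequency at most $aMU+\mu z$. He takes path 0 with frequency at most $z+aMU/\mu$, and never if $\mu=1$.

If $c_0\le h$, these frequencies are at most $a(1+MU)$ and $z(1+MU)$, which gives (4). If $c_0>h$, then $\mu=1$, and (4) follows from $\Delta\le2(h-c_L)$.

*Shared paths.* Two scouts share path 0 with frequency at most $zR$. Call it a *meeting* when they share a stochastic path that at least one of them has just drawn at random. In any other slot in which they share a stochastic path, they shared it in the previous slot and found it good.

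The meeting in slot 0, with its continuation, contributes at most $1/N$ to $Q$. Later meetings have frequency at most $2/N$, and those on a good path have frequency at most $2aMU/N$. Each of the latter continues for an expected discounted time
$$\sum_{j\ge1}\rho^j(1-a)^{j-1}=\frac1{a+r}.$$
Since $aM\le a+r$ and $U\ge1$, we get $Q\le zR+(3+2U)/N\le zR+5U/N$. ∎

### D. Proof of Theorem 1

Put $p_*=M/\Psi$ and $k_*=Np_*$. Then $(1-p_*)^N=1/\Psi$, and $p_*$ increases with $M$.

At $M=1$ we have $p_*=(1-p_*)^N\le1/2$, so $p_*\ge e^{-2k_*}$. This gives $e^{3k_*}\ge(1+k_*)e^{2k_*}\ge N+1$. Hence, for all $M\ge1$,
$$\Psi\ge2,\qquad \tfrac13\ln(N+1)\le k_*\le\ln\Psi,\qquad NM=k_*\Psi\le\Psi\ln\Psi.\tag{9}$$

In an $\varepsilon$-equilibrium, $C$ is at most $\varepsilon$ plus the cost of any deviation.

*Step 1: Internal cost.* Let $\Psi'=\big(2+\Psi(1+8/k_*)\big)(1+1/\Psi)$. We show that some policy has internal cost at most $\Psi'I$.

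- If $c_0\le g$, staying on path 0 costs $I$.
- If $c_0>g$ and $p\le p_*$, then $z\ge1/\Psi$. Staying on the better of paths 0 and 1 costs at most $\bar c\le I/z\le\Psi I$.
- If $c_0>g$ and $p>p_*$, then $z<1/\Psi$ and $MU\le\Psi(1+8/k_*)$. Moreover,
$$I-c_L=(1-z)a\Delta+z(\bar c-c_L)\ge a\Delta .$$
So $a\Delta+z(\bar c-c_L)\le(1+z)(I-c_L)$, and (4) gives $S\le\Psi'I$.

Congestion is at most 1, so Lemma 1 gives
$$C\le\Psi'C^*+1+\varepsilon.\tag{10}$$

*Step 2: Congestion.* If $C^*\ge1/(8\sqrt\Psi)$, then (10) gives $C\le(\Psi'+8\sqrt\Psi)C^*+\varepsilon$.

If $C^*\ge h/2$, choosing a uniformly random stochastic path in every slot costs at most $h+1/N\le4C^*$.

In the remaining case, Lemma 1 gives $Np>\sqrt\Psi$ and $g\le2C^*$. By (9) and Lemma 3,
$$MU\le\frac{9NM}{Np}\le9\sqrt\Psi\ln\Psi,\qquad Nz\le\Psi\ln\Psi\;e^{-\sqrt\Psi}=O(1).$$
Let $\pi_i(t)$ be the probability that a scout takes path $i$, given the past states. The flows do not depend on his coins, so his average congestion is
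$$\Big\langle\sum_if_i\pi_i\Big\rangle\le\frac12\Big\langle\sum_if_i^2\Big\rangle+\frac12\Big\langle\sum_i\pi_i^2\Big\rangle\le\frac{C+Q}2 .$$
Therefore $C\le2S+Q+2\varepsilon$.

By (4), $S\le R(g+z\bar c)\le3RC^*$. Since $2NC^*\ge1$, we also have $Q\le(2NzR+10U)C^*$. Thus $C\le O(\sqrt\Psi\ln\Psi)\,C^*+2\varepsilon$.

In every case, $C\le\big(\Psi'+O(\sqrt\Psi\ln\Psi)\big)C^*+2\varepsilon$. The theorem follows from (9). ∎

### E. Proof of Theorem 2

Choose $g\ge1+8/\theta$ and $\lambda\le\theta p/(16DM^2)$. Set
$$c_L=0,\quad a=(1-p)\lambda,\quad b=p\lambda,\quad r=\theta\lambda,\quad \Delta=\frac ga,\quad \kappa=\frac{gM}{p+a+r}.$$
These choices give $\rho\ge1/2$ and $Da\le1/2$. Since $p+a+r\le1+\theta/2$, they also give $g\le c_0\le gM/p\le\Delta$.

*Part 1.* If everyone takes path 0, messages carry no information about the states. Consider a lone deviator, and put $V=(\kappa-g)/(a+r)$. Give each stochastic path the potential $\rho^uV$ if his last visit was in slot $u$ and found it good, and potential 0 otherwise.

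For a visit in slot $t$, add his discounted saving relative to $\kappa$ to the path's new potential.

- If the path was last found good, it is now bad with probability at least $a$. The expected sum is at most
$$\rho^t\big(\kappa-g+(1-a)V\big)=\rho^{t-1}V\le\rho^uV.$$
- Otherwise it is good with probability at most $p$. The expected sum is at most $\rho^t\big(\kappa-(1-p)\Delta+pV\big)$, which is 0 by the choice of $\kappa$.

In both cases the expected sum is at most the old potential. Potentials start at zero and are nonnegative, so no deviation saves anything.

*Part 2.* Suppose not. Take the first slot in which the sampled user drives a stochastic path with positive probability, and condition on his doing so. Nothing has been observed yet, so this event is independent of the states. Relabel the slot as 0.

Let $y_t$ indicate that some path with positive flow is good in slot $t$, and let $\bar y=\langle y\rangle$.

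We first bound the cost of the prescribed strategy from below. Let $\alpha_t$ be the probability that the user is on a stochastic path, and $\gamma_t$ the probability that he is on a good one. His path almost surely has positive flow, so $\gamma_t\le\mathbb Ey_t$. Also $\alpha_t-\gamma_t\ge a\alpha_t\ge a\gamma_t$. His expected cost in slot $t$ is therefore at least
$$c_0(1-\alpha_t)+\Delta(\alpha_t-\gamma_t)\ \ge\ c_0-(c_0-g)\,\mathbb Ey_t-ac_0 .$$
In slot 0 it is at least $m$. Since $(1-\rho)m=\rho\theta g$, his average cost is at least
$$c_0-(c_0-g)\bar y+\rho\theta g-(a+r)c_0.\tag{11}$$

Now let him free ride instead. He waits on path 0 until a slot $t\ge D$ with $y_{t-D}=1$. He then *enters* the lowest-index path that had positive flow and was good in slot $t-D$, and stays until he finds it bad. After that he spends $D-1$ slots on path 0 and resumes waiting. The age bound makes this policy feasible.

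An entry in slot $t$ is determined by $\xi$ and the states up to slot $t-D$. It therefore meets a bad path with probability at most $Da$.

Let $x$, $B$ and $\sigma$ be the frequencies of entries, of drives on bad paths, and of drives on stochastic paths. Then $x\le r+B$ and $B\le a\sigma+Dax$. Hence $x$ and $B$ are at most $2(a+r)$.

Whenever $y_{t-D}=1$, he is on a stochastic path in slot $t$ or in one of the pauses. So
$$\sigma\ge\rho^D\bar y-DB\ge\bar y-3D(a+r).$$
His average cost is at most
$$1+c_0(1-\sigma)+g\sigma+Dgx\le 1+c_0-(c_0-g)\bar y+3D(a+r)c_0.\tag{12}$$

Subtract (12) from (11), and use $a+r\le M\lambda$. The deviation gains at least
$$\rho\theta g-4D(a+r)c_0-1\ge\frac{\theta g}2-\frac{4D\lambda M^2g}{p}-1\ge\frac{\theta g}4-1\ge1,$$
which contradicts $\varepsilon<1$.

*Part 3.* By (1), $C^*\le(1-\rho)\kappa+g+1+z\kappa$. As $\lambda\to0$ and $g\to\infty$, the upper limit of $C^*/\kappa$ is at most $p/M+z$.

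For $\delta\ge0$, take $p=1-(1-p_*)^{1+\delta}\le(1+\delta)p_*$. This gives
$$\mathrm{PoA}^D\ge\frac{\Psi}{1+\delta+\Psi^{-\delta}}.$$
The choice $\delta=0$ yields $\Psi/2$. For large $N$, the choice $\delta=\ln\ln\Psi/\ln\Psi$ yields $(1-o(1))\Psi$, by (9). Theorem 1 supplies the matching upper bound. ∎

### F. Proof of Proposition 1

Choose $\kappa\ge1$, $g\in(\kappa/M,\kappa)$ and $p\in(0,1)$. Define $c_L,a,b,r,\Delta$ from a small $\lambda$ as in Appendix E, so that $\rho Mg>\kappa$.

Condition on the sampled user driving a stochastic path in the first slot in which this has positive probability. Let him switch to path 0 forever. In that slot he saves at least $m-\kappa$. In each later slot he loses at most $\kappa-g$ in expectation. His gain is at least
$$(1-\rho)m+\rho g-\kappa=\rho Mg-\kappa>0 .$$
So nobody explores when $\varepsilon$ is below this gain. The same comparison shows that staying on path 0 is an equilibrium.

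For $v=(c_0,x,\dots,x)$, it is optimal to split the total stochastic flow $y$ evenly. Thus
$$\mathrm{OPT}(v)=\min_{0\le y\le1}\big\{\kappa-y(\kappa+1-x)+y^2/\nu\big\}.\tag{13}$$
As $\lambda\to0$, $p\to1$ and $g\downarrow\kappa/M$, the cost $C^*$ tends to (13) at $x=\kappa/M$. At $\kappa=1$ this equals $1-\nu(1-\frac1{2M})^2$. As $\kappa\to\infty$ it equals $\kappa/M+O(1)$. These two choices give the two terms of (3). ∎

### G. Proof of Theorem 3

Write $W_t=W(e(t))$. Lemma 2 and monotonicity give $W_t\le\Gamma\,\mathrm{OPT}(e(t))$.

If $g\ge\kappa$, staying on path 0 is an equilibrium, and $\kappa=W_t$ in every slot. The bound follows. Assume from now on that $g<\kappa$.

If $m\ge\kappa$ and $\omega=1$, staying on path 0 is again an equilibrium. Indeed, a deviator loses $m-\kappa$ on his first visit to a stochastic path. Even with full knowledge of past states, he then saves at most $(1-z)(\kappa-g)\le F$ per slot in expectation. Discounted to the first visit, these savings total at most $F/r=m-\kappa$.

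In the other cases we use Definition 5. We first choose $T$ large and then $\eta$ small. Constants in $O(\eta)$ may depend on the instance and on $T$.

*Step 1: The mechanism is well defined.* At the start of a closed slot $t$, the members have mass at most $\sum_{u<t}N\eta_u<\eta_t$. So decoys can equalize the flows, and flows in closed slots do not depend on the states.

We check by induction that every stochastic path always carries positive flow, so that the platform knows $s(t-1)$. This is clear in closed slots. It holds in an open slot 0 because then $m<\kappa$.

In an open slot $t\ge1$, since $N\ge2$, a positive mass of users did not drive path $i$ in slot $t-1$. Some of them receive a report that it was good. Since $g<\kappa$, the Wardrop flow for that report uses path $i$.

*Step 2: A floor on costs.* Flows in open slots are within $O(\eta)$ of the Wardrop flow for $e(t)$. In closed slots the flow on path 0 is $1-O(\eta)$, and $h\ge m\ge\kappa$.

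Define $L_t=W_t$ in an open slot. In a closed slot $t\ge1$, define $L_t=g$ if some path was good in slot $t-1$, and $L_t=\kappa$ otherwise. Given $\tau$ and the past states, every path has expected cost at least $L_t-O(\eta)$.

An obedient user pays $L_t+O(\eta)$ in expectation in all future open slots. An obedient member also does so in closed slots.

*Step 3: Incentives.* There are four situations.

(a) *A member is told "closed", or slot 0 is open.* By Step 2, obedience is within $O(\eta)$ of optimal.

(b) *A user receives (open, $x$, $i$) in slot $t\ge1$.* Condition on his earlier information, on $s(0),\dots,s(t-2)$, and on $\min\{\tau,t\}$. The slot is then open with probability at least $\beta$, where $\beta=1$ if $\tau=0$.

The report $x$ agrees with his own observation, so it is the true state vector with probability at least $\min\{a,b\}^N$. Path $i$ has positive Wardrop flow under $x$, and there are finitely many pairs $(x,i)$.

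The probability that this message arrives truthfully in an open slot is thus bounded below independently of $\eta$. It arrives as a decoy message or a false report with probability $O(\eta)$. By Bayes' rule, it is truthful and the slot is open with probability $1-O(\eta)$. Step 2 now shows that obedience is within $O(\eta)$ of optimal.

(c) *A non-member is sent to path 0 in a closed slot.* Given any states and any $\tau$, his probability of ever being a decoy is $O(\eta)$. Costs are bounded, so we may assume that he is never selected, at an error of $O(\eta)$ for every strategy.

Obedience then costs $\kappa$ in closed slots and $W_t$ in open slots, up to $O(\eta)$. He learns nothing about the states before the release or his first visit to a stochastic path.

Suppose that visit occurs in a closed slot $u$. It loses $m-\kappa$ in expectation. He saves nothing in open slots, and at most $(1-z)(\kappa-g)$ in expectation in each later closed slot. Since $\Pr(\tau>u+j\mid\tau>u)\le(1-\beta)^j$, equations (5) and (6) bound his discounted savings by
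$$(1-z)(\kappa-g)\sum_{j\ge1}\rho^j(1-\beta)^j=m-\kappa.\tag{14}$$
So no deviation gains more than $O(\eta)$.

(d) *A user is sent to a stochastic path in a closed slot 0.* By the argument in (c), no strategy costs him less than an obedient non-member pays, up to $O(\eta)$. By obeying, he collects the savings in (14) except for the terms with $j\ge T$. His gain from deviating is at most $\kappa\rho^T+O(\eta)$.

Obedience is therefore an $\varepsilon$-equilibrium for large $T$ and small $\eta$.

*Step 4: Social cost.* If $m<\kappa$, the cost tends to $\langle W\rangle\le\Gamma C^*$.

Now let $m\ge\kappa$, so that $W_0=\kappa$. The cost tends to $(1-\rho)W_0+\rho X$, where
$$X=\omega\kappa+(1-\omega)\,\mathbb EW_1 .$$
This formula also covers $\omega=1$. By (1), it remains to prove $X\le\Gamma\,\mathbb E\,\mathrm{OPT}(e(1))$.

Since $\lambda m\le g$ and $m\le h$,
$$F=\theta\lambda m\,(1-\kappa/m)\le\theta g\,(1-\kappa/h).\tag{15}$$
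Let $\omega_0=\min\{1,F/(\kappa-g)\}\le\omega$. Let $G$ be the event that some path is good in slot 0.

We have $W_1\ge g$ always, and $W_1=\kappa$ off $G$. Hence $\kappa-\mathbb EW_1\le(1-z)(\kappa-g)$, and (5) gives $(\omega-\omega_0)(\kappa-\mathbb EW_1)\le zF$. It follows that
$$X\le\mathbb E\big[(\omega_0\kappa+(1-\omega_0)W_1)\mathbf 1_G\big]+z(\kappa+F).\tag{16}$$

On $G$, replacing each entry $e_i(1)=g$, $i\ge1$, by $\kappa$ gives Wardrop cost $\kappa$. By concavity, $\omega_0\kappa+(1-\omega_0)W_1$ is at most the Wardrop cost when those entries are replaced by
$$g+\omega_0(\kappa-g)\le g+F\le Mg .$$
By monotonicity and Lemma 2, this is at most $W(Me(1))\le\Gamma\,\mathrm{OPT}(e(1))$.

Off $G$, put $q=\kappa/h\in(0,1]$. Since $h\ge\kappa\ge1$,
$$(\kappa+1-h)_+^2\le\big(1-(h-\kappa)\big)_+\le q .$$
Equation (13) then gives $\mathrm{OPT}(e(1))\ge\kappa-\nu q/4\ge\kappa(1-\nu q/4)$. By (3), $\Gamma\ge M$ and $\Gamma(1-\nu/4)\ge1$. Using (15) and $g<\kappa$,
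$$\Gamma\,\mathrm{OPT}(e(1))\ge\kappa\big(M(1-q)+q\big)=\kappa+\theta\kappa(1-q)\ge\kappa+F .$$

Substituting both bounds into (16) proves the upper bound. Proposition 1 gives the matching lower bound. ∎
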